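# Minimax Rates for Off-Policy Evaluation in Confounded POMDPs under the Eigenfunction Condition on Ill-Posedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric off-policy evaluation (OPE) in a confounded partially observable Markov decision process (POMDP) requires solving ill-posed integral equations. Miao, Qi and Zhang (2022) control the ill-posedness by a condition on projected kernel eigenfunctions, introduced by Dikkala, Lewis, Mackey and Syrgkanis (2020). We determine what this condition delivers. Let $\alpha$ be the smoothness, let $b>1$ be the degree of ill-posedness, and put $\kappa=2b/(2\alpha-1)$. A projected error $\delta$ can hide an $L^2$ error of order $\delta^{\alpha/(\alpha+b+\kappa)}$, and no more. This improves the bound of Miao et al. It also disproves Lemma 11 of Dikkala et al., which gives the same formula with $\kappa=0$. No estimator beats $n^{-\alpha/(2\alpha+2b+2\kappa)}$ for the policy value, or $n^{-\alpha/(2\alpha+2b+\kappa+\max\{1,\kappa\})}$ for the $V$-bridge function. A new estimator attains both rates when the first stage is known or sufficiently smooth, up to a logarithm for the bridge at $\kappa=1$. We also treat the policy value for $b\le1$ and find the exact minimax rate in the severely ill-posed case.

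## 1 Introduction

When logged actions depend on a hidden state, proxy variables can still identify the value of a new policy. The price is a sequence of non-parametric instrumental variable (NPIV) equations for so-called bridge functions. Min-max estimators solve these equations with a small *projected* error. To evaluate the policy, that error must be converted into an $L^2$ error. The conversion is governed by the local measure of ill-posedness $\omega(\delta)$: the largest $L^2$ norm of a smooth function whose projection has norm at most $\delta$.

Miao, Qi and Zhang (2022), henceforth MQZ, gave the first finite-sample theory for this problem. Their explicit rates use a condition from Dikkala, Lewis, Mackey and Syrgkanis (2020), henceforth DLMS. The first $m$ projected eigenfunctions of the kernel must have a Gram matrix with smallest eigenvalue at least of order $\nu_m$. Their inner products with later projected eigenfunctions must be at most of order $\nu_m$.

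The two papers draw different conclusions from this condition. MQZ attribute their Lemma C.1 to Lemma 11 of DLMS, but state and prove a weaker inequality. We show that neither has the right order in general. For kernel eigenvalues $j^{-2\alpha}$ and $\kappa=2b/(2\alpha-1)$, the orders of $\omega(\delta)$ are as follows.

| | $\nu_m=m^{-2b}$, $b\ge1$ | $\nu_m=e^{-m^b}$ |
|---|---|---|
| Proved by MQZ | $\delta^{\alpha/(\alpha+2b+\kappa)}$ | $(\log\frac1\delta)^{-(2\alpha-1)/(4b)}$ |
| Implied by DLMS, Lemma 11 | $\delta^{\alpha/(\alpha+b)}$ | $(\log\frac1\delta)^{-\alpha/b}$ |
| Exact worst case | $\delta^{\alpha/(\alpha+b+\kappa)}$ | $(\log\frac1\delta)^{-\frac\alpha b\cdot\frac{2\alpha-1+2\min\{b,1\}}{2\alpha+1}}$ |

We make three contributions. First, we find the worst-case order of $\omega$ for all $\alpha>1/2$ and $b>0$. In the polynomial case, one fixed distribution is extremal at every $\delta$ for a periodic Sobolev kernel. Second, we turn the examples into minimax lower bounds for OPE. They show that the rate obtained from the lemma of DLMS cannot be achieved by any estimator. Third, we construct an estimator that matches the lower bounds when the first stage is known or smooth enough. It improves the rates of MQZ by a power of $n$.

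## 2 Related Work

Proxy-based OPE was developed by Tennenholtz et al. (2020), Shi et al. (2022), Bennett and Kallus (2024) and MQZ. Meza and Singh (2025) give rates for nested NPIV under source conditions. The lower bounds of Jajoo (2026) and Luo et al. (2026) concern the horizon in finite POMDPs with history-dependent logging. We fix the horizon and study the sample size.

The known minimax theory for NPIV controls the operator by conditions of a different kind. These include link conditions (Hall and Horowitz, 2005; Chen and Reiss, 2011; Meunier et al., 2024) and sieve stability conditions (Blundell et al., 2007; Chen and Christensen, 2018). They lead to the rate $n^{-\alpha/(2\alpha+2b+1)}$. Breunig and Johannes (2009) treat linear functionals, and Olivas-Martinez and Rotnitzky (2025) analyze kernel min-max estimators under source conditions. The eigenfunction condition bounds only individual cross terms, so these results do not apply to it.

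The closest works are MQZ and DLMS. The lemma of DLMS is also invoked by Ghassami et al. (2022, Section 5.3) and by Yao and Yin (2026, Appendix D.3). We know of no earlier counterexample to it and no earlier sharp rate under its hypothesis. Our examples do not affect the projected-error theorems of DLMS.

Several of our tools are borrowed. The link between moduli of continuity and linear estimators is due to Donoho (1994). Choosing a linear estimator by convex optimization follows Juditsky and Nemirovski (2018), and applying it to the residuals of a pilot follows Hirshberg and Wager (2021). Our lower bounds reduce to indirect regression, as in Chen and Reiss (2011), and use Rudin–Shapiro polynomials.

## 3 Preliminaries and Notations

We use the model of MQZ with a fixed horizon $T\ge1$. At time $t$ there is an observed state $S_t$, a hidden state $U_t$, an action $A_t$ from a finite set, and a reward $R_t\in[-1,1]$. We also observe a reward proxy $W_t$ and an action proxy $Z_t$. The behavior policy may depend on $(S_t,U_t)$. The data are $n$ independent copies of $(S_t,W_t,Z_t,A_t,R_t)_{t\le T}$. The target policy $\pi_t(a\mid s)$ has value $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$.

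Write $X_t=(W_t,S_t,A_t)$ and $Y_t=(Z_t,S_t,A_t)$. We call the law of $(X_t,Y_t)_{t\le T}$ the *design*. For a function $h$ of $X_t$, put
$$K_th=\mathbb E[h(X_t)\mid Y_t],\qquad h^\pi(w,s)=\sum_a\pi_t(a\mid s)h(w,s,a).$$

*Notations.* The $L^2$ norm is $\|\cdot\|_2$ and the Euclidean norm is $|\cdot|$. Operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $T$ and the parameters $\alpha,b,\gamma,C_0$ introduced below.

## 4 Identification Results

The $Q$-bridges solve
$$\mathbb E[q_t(X_t)-R_t-q_{t+1}^\pi(W_{t+1},S_{t+1})\mid Y_t]=0,\qquad q_{T+1}=0,\tag{1}$$
and the $V$-bridges are $v_t=q_t^\pi$. Under the proxy conditions in Appendix A, a solution of (1) is unique and satisfies
$$\mathcal V(\pi)=\mathbb E\,v_1(W_1,S_1).\tag{2}$$
This is Proposition 4.1, Theorem 4.1 and Appendix A.3 of MQZ. Our upper bounds use the proxy conditions only through (1) and (2).

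## 5 Estimation

A *specification* consists of the target policy, a reproducing kernel Hilbert space (RKHS) $\mathcal H^{(t)}$ of functions of each $X_t$, test functions $\phi_{t,1},\phi_{t,2},\dots$ of each $Y_t$, and a reference law $\mu_0$ for $(W_1,S_1)$. Let $\mathbb H=\bigoplus_t\mathcal H^{(t)}$. For $h\in\mathbb H$, with $h_{T+1}=0$, define vectors indexed by $t\le T$ and $j\le J$:
$$(\Psi_Jh)_{t,j}=\mathbb E\big[\phi_{t,j}(Y_t)\{h_t(X_t)-h_{t+1}^\pi(W_{t+1},S_{t+1})\}\big],\qquad (y_J)_{t,j}=\mathbb E[\phi_{t,j}(Y_t)R_t].$$
By (1), $\Psi_Jq=y_J$. Split the trajectories into three folds of size $\lfloor n/3\rfloor$, and let $\hat\Psi_J^{(i)},\hat y_J^{(i)}$ be the sample averages on fold $i$.

Both targets have the form $\Phi q$. For the policy value, $\Phi h=\mathbb Eh_1^\pi$ and $\hat\Phi$ is its sample version on fold 2. For the $V$-bridge, $\Phi h=\hat\Phi h=h_1^\pi\in L^2(\mu_0)$.

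**Algorithm 1.** The inputs are the data, the specification, and the constants $C_0,\gamma$ of Assumption 1 below.

1. With $J_0=\lceil n^{1/(2\gamma+1)}\rceil$, let the pilot $\tilde q$ minimize $|\hat\Psi^{(1)}_{J_0}h-\hat y^{(1)}_{J_0}|$ subject to $\max_t\|h_t\|_{\mathcal H^{(t)}}\le C_0$.
2. With $J=\lceil n^{1/(2\gamma)}\rceil$, let $\hat L$ minimize $\|\hat\Phi-L\hat\Psi_J^{(2)}\|^2+\|L\|_{HS}^2/n$ over linear maps $L$ on $\mathbb R^{TJ}$. If the design is known, use $\Psi_J$ in place of $\hat\Psi^{(2)}_J$.
3. Output $\hat\Phi\tilde q+\hat L(\hat y_J^{(3)}-\hat\Psi_J^{(3)}\tilde q)$.

Both optimization problems are convex. Neither needs the degree of ill-posedness.

## 6 Theoretical Results

**1. Technical preliminaries.** Fix $t$ and suppress it from the notation. Let $(\lambda_j,e_j)_{j\ge1}$ be the nonincreasing Mercer eigenvalues and the orthonormal eigenfunctions of the kernel under the law of $X_t$. Put $\Gamma_{ij}=\langle Ke_i,Ke_j\rangle$ and $\Gamma_m=(\Gamma_{ij})_{i,j\le m}$.

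**Definition 6.1 (Local measure of ill-posedness).**
$$\omega(\delta)=\sup\{\|h\|_2:\ \|h\|_{\mathcal H}\le1,\ \|Kh\|_2\le\delta\}.$$

**2. Results.** Fix $\alpha>1/2$, $b>0$, $\gamma>0$ and $C_0\ge1$.

**Assumption 1.** The following hold for each $t$.

1. *Realizability.* The kernel is bounded by $C_0$, and $0<\lambda_j\le j^{-2\alpha}$. Equation (1) has a solution with $\|q_t\|_{\mathcal H}\le C_0$.
2. *Closedness.* For $t<T$, a linear map $\mathcal P_t:\mathcal H^{(t+1)}\to\mathcal H^{(t)}$ of norm at most $C_0$ satisfies $K_t\mathcal P_th=\mathbb E[h^\pi(W_{t+1},S_{t+1})\mid Y_t]$.
3. *Error propagation.* $\|(\mathcal P_1\cdots\mathcal P_{t-1}h)^\pi\|_2\le C_0\|h\|_2$ for $h\in\mathcal H^{(t)}$.
4. *Overlap.* $\Pr(A_t=a\mid W_t,S_t)\ge1/C_0$ for all $a$. The density of $(W_1,S_1)$ with respect to $\mu_0$ lies in $[1/C_0,C_0]$.
5. *Test functions.* $|\phi_{t,j}|\le C_0$. For every $J$, the Gram matrix of $\phi_{t,1},\dots,\phi_{t,J}$ has eigenvalues in $[1/C_0,C_0]$. Their span approximates $K_th$ to within $C_0J^{-\gamma}\|h\|_{\mathcal H}$ in $L^2$.

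Parts 1 and 2 correspond to Assumption 1 of MQZ. Part 3 is what their bounds on initial and transition ill-posedness are used to obtain. Part 4 conditions on $W_t$ as well as $S_t$, which gives $\|h^\pi\|_2\lesssim\|h\|_2$. Part 5 is a sieve version of their richness condition, with $\gamma$ in the role of their $\alpha_{\mathcal F}$.

**Assumption 2 (Eigenfunction condition).** For each $t$ and all $m\ge1$,
$$\lambda_{\min}(\Gamma_m)\ge\nu_m/C_0,\qquad|\Gamma_{ij}|\le C_0\nu_m\quad\text{whenever }i\le m<j.$$
Here $\nu_m=m^{-2b}$ (the *mild* case) or $\nu_m=e^{-m^b}$ (the *severe* case).

This is the hypothesis of DLMS with $\tau_m=\nu_m/C_0$ and $c=C_0^2$. Their Lemma 11 asserts that it implies
$$\omega(\delta)^2\le\min_m\{4\delta^2/\tau_m+(4c^2+1)\lambda_{m+1}\}.\tag{3}$$
Our results involve the exponents
$$\kappa=\frac{2b}{2\alpha-1},\qquad\theta=\max\Big\{\frac{\alpha}{\alpha+b+\kappa},\,1-\frac b\alpha\Big\},$$
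$$\Lambda=2\alpha+2b+\kappa+\max\{1,\kappa\},\qquad\eta=\frac\alpha b\cdot\frac{2\alpha-1+2\min\{b,1\}}{2\alpha+1}.$$
The first term in $\theta$ attains the maximum exactly when $b\ge b_*:=2\alpha/(2\alpha+1)$. In all lower bounds, $C_0$ is sufficiently large in terms of $(\alpha,b,\gamma)$.

**Theorem 6.1 (Sharp measure of ill-posedness).** Under Assumptions 1(1) and 2, the following hold for all sufficiently small $\delta$.

(a) In the mild case, $\omega(\delta)\lesssim\delta^\theta$. There is a single distribution for which $\omega(\delta)\asymp\delta^\theta$.

(b) In the severe case, $\omega(\delta)\lesssim(\log1/\delta)^{-\eta}$. For each $\delta$, some distribution attains this order.

Since $\theta<\alpha/(\alpha+b)$, inequality (3) fails by a power of $\delta$ in every mild case. In the severe case it has the right order exactly when $b\ge1$. The cause is that many small cross terms can add up. In our examples, higher frequencies cancel the projection of a low-frequency function, one scale after another.

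MQZ use their Lemma C.1 only to bound $\omega$. Theorem 6.1 therefore also improves the guarantee for their own estimator: the exponent $(\alpha-\frac12)/(\alpha-\frac12+2b)$ in their Corollary 6.4 can be replaced by $\theta$.

For a given specification, let $\mathcal M$ be the set of POMDPs satisfying Appendix A and Assumptions 1 and 2. Call a model *stable* if also $\|\mathcal P_th\|_2\le C_0\|h\|_2$ for all $t<T$. For a class of models, define the minimax risks
$$\mathfrak R_n^{\rm val}=\inf_{\hat{\mathcal V}}\sup\mathbb E|\hat{\mathcal V}-\mathcal V(\pi)|,\qquad\mathfrak R_n^{\rm br}=\inf_{\hat v}\sup\mathbb E\|\hat v-v_1\|_2.$$

**Theorem 6.2 (Lower bounds).** Take the Sobolev specification of Appendix B.1. The following hold for large $n$, even over stable models in $\mathcal M$ with a known design.

(a) In the mild case with $\gamma\le\bar\gamma:=\alpha+\max\{b-b_*,0\}$, we have $\mathfrak R_n^{\rm val}\gtrsim n^{-\theta/2}$. If also $b>1$, then $\mathfrak R_n^{\rm br}\gtrsim n^{-\alpha/\Lambda}$.

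(b) In the severe case, for every $\gamma$, both risks are $\gtrsim(\log n)^{-\eta}$.

Poor coverage plays no role here. In every hard model, each action has probability at least $1/3$ given the hidden state.

For $\gamma=\alpha$, inserting the usual projected rate $n^{-\alpha/(2\alpha+1)}$ into (3) gives $n^{-\alpha/(2\alpha+2b+1+b/\alpha)}$. Since $\kappa>b/\alpha$, Theorem 6.2 shows that no estimator achieves this $L^2$ rate, for any $\alpha>1/2$ and $b>1$.

**Theorem 6.3 (Upper bounds).** For every specification, the following bounds on expected errors hold uniformly over the stated models in $\mathcal M$.

(a) The pilot $\hat\Phi\tilde q$ estimates both targets with error $\lesssim n^{-\theta\gamma/(2\gamma+1)}$ in the mild case and $\lesssim(\log n)^{-\eta}$ in the severe case.

(b) In the mild case, let $\theta_0=\theta$ for stable models and $\theta_0=\theta^T$ otherwise. Suppose that the design is known or that
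$$4\gamma^2\theta_0\ge2\gamma+1.\tag{4}$$
Then Algorithm 1 estimates $\mathcal V(\pi)$ with error $\lesssim n^{-\theta/2}$ and $v_1$ with error $\lesssim n^{-\alpha/\Lambda}$. The last bound has an extra factor $\sqrt{\log n}$ when $\kappa=1$.

***Main result: minimax rates for $V$-bridge estimation and OPE.***

**Corollary 6.1.** Take the Sobolev specification. In the severe case, both risks over $\mathcal M$ have order $(\log n)^{-\eta}$. In the mild case, suppose that $\gamma\le\bar\gamma$ and that the condition of Theorem 6.3(b) holds. Then, over $\mathcal M$ or its stable subclass as appropriate, $\mathfrak R_n^{\rm val}\asymp n^{-\theta/2}$. If also $b>1$, then
$$\mathfrak R_n^{\rm br}\asymp\begin{cases}n^{-\alpha/(2\alpha+2b+\kappa+1)},&b<\alpha-\frac12,\\ n^{-\alpha/(2\alpha+2b+2\kappa)},&b>\alpha-\frac12.\end{cases}$$

In the second regime, the scalar policy value is as hard to estimate as the whole bridge function. Bounding the OPE error by the $L^2$ error, as MQZ do, then loses nothing in the worst case. In the first regime it loses a power of $n$. For stable models, (4) holds at $\gamma=\bar\gamma$ for every $\alpha\ge3/2$ and every $b>0$.

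## 7 Numerical Illustration

Take stable models with $\alpha=\gamma=b=2$ and an unknown design. Then $\kappa=4/3$ and $\theta=3/8$, and (4) holds. Up to logarithms, the formula of MQZ gives $n^{-6/55}\approx n^{-0.109}$, while (3) would give $n^{-0.2}$. The minimax rate for both targets is $n^{-3/16}\approx n^{-0.188}$.

## 8 Discussion

The eigenfunction condition defines a harder statistical problem than a link condition with the same exponents. Arguments that need the classical rate must assume more than an entrywise bound on cross terms.

Some cases remain open. We have not determined the mild bridge rate for $b\le1$, or its logarithmic factor at $\kappa=1$. We have no matching bounds when $\gamma>\bar\gamma$, or when the design is unknown and (4) fails. We have not optimized the dependence on $T$.

# Supplementary Material

## A Additional Identification Assumptions

We require that every action has positive probability given $(S_t,U_t)$. We also impose Assumptions 3–6 and 8 of MQZ:

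- The next state depends on earlier states and actions only through $(S_t,U_t,A_t)$.
- Given $(S_t,U_t)$, the proxy $W_t$ is independent of $(A_t,S_{t-1},U_{t-1})$. It is not independent of $U_t$ given $S_t$.
- Given $(S_t,U_t,A_t)$, the proxy $Z_t$ is independent of each of $W_t$, $R_t$ and $(S_{t+1},W_{t+1})$.
- Given $(S_t,A_t)$, the maps sending $f$ to $\mathbb E[f(U_t)\mid Z_t]$, to $\mathbb E[f(W_t)\mid Z_t]$ and to $\mathbb E[f(Z_t)\mid W_t]$ are injective on $L^2$.

Their Assumption 7 serves to produce a solution of (1), which we assume directly. See also Remark B.2.

## B The Hard Instances

### B.1 From an operator to a POMDP

On the circle $\mathbb T=[0,1)$, put $\varphi_2=1$, $\varphi_{2f+1}=\sqrt2\cos2\pi fx$ and $\varphi_{2f+2}=\sqrt2\sin2\pi fx$ for $f\ge1$. Let $\|h\|_{H^s}^2=\sum_jj^{2s}\langle h,\varphi_j\rangle^2$. Since $\alpha>1/2$, we have $\|h\|_\infty\lesssim\|h\|_{H^\alpha}$. Write $\Pi_0$ for the projection onto constants and $L_0^2$ for the functions with mean zero.

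In the *Sobolev specification*, $S_t$ is constant, the proxies lie in $\mathbb T$, and $\mu_0$ is uniform. The actions are $0$ and $1$, and $\pi$ always chooses $1$. Put
$$e_1(w,a)=\sqrt2(1-a),\qquad e_j(w,a)=\sqrt2\,a\,\varphi_j(w)\quad(j\ge2).$$
The kernel is $\sum_jj^{-2\alpha}e_j\otimes e_j$, and the test functions are $e_j(z,a)$.

Let $G$ be a bounded operator on $L_0^2$, extended by zero on constants. We call $G$ *admissible* if the following hold with constants depending only on $(\alpha,b,\gamma)$.

- **(G1)** For a constant $\varepsilon\in(0,1]$, some pair $(U,Z)$ with uniform marginals satisfies $\mathbb E[f(U)\mid Z]=(\Pi_0+\varepsilon G)f(Z)$.
- **(G2)** $G$ is injective on $L_0^2$ and has dense range in it.
- **(G3)** $\|Gf\|_2^2\gtrsim\nu_m\|f\|_2^2$ on the span of $\varphi_3,\dots,\varphi_m$. Also $|\langle G\varphi_i,G\varphi_j\rangle|\lesssim\nu_j$ for $i<j$.
- **(G4)** $\|Gf\|_{H^\gamma}\lesssim\|f\|_{H^\alpha}$.

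**Lemma B.1.** Let $G$ be admissible. Let $\chi,h\in L_0^2$ satisfy
$$\|\chi\|_\infty\le\tfrac12,\qquad\|h\|_\infty\le\tfrac12,\qquad\|h\|_{H^\alpha}\le1.\tag{5}$$
There is a stable model $P_h\in\mathcal M$ whose design depends only on $(G,\chi)$. It satisfies $K_t(af)=\frac\varepsilon2aGf$ for $f\in L_0^2$, and
$$v_1=h,\qquad\mathcal V(\pi)=\tfrac14\langle\chi,h\rangle,\qquad{\rm KL}(P_h,P_{h'})\le\|G(h-h')\|_2^2.$$
Here KL is the divergence between the laws of one observed trajectory.

*Proof.* Generate the steps independently, each as follows.

- Draw $U$ with density $1+\chi/2$.
- Given $U$, draw $A,Z,W$ independently. Let $\Pr(A=1\mid U)=1/(2+\chi(U))$. Draw $Z$ from its conditional law in (G1). Let $W=U$ with probability $1/2$, and otherwise let $W$ be a fresh uniform variable.
- At step 1, let $R\in\{-1,1\}$ have conditional mean $A\,\mathbf 1\{W\ne U\}h(U)$ given all other variables. Later rewards are zero.

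The independence conditions of Appendix A hold by construction. Given $A=a$, the density $p_a$ of $U$ is $1$ for $a=1$ and $1+\chi$ for $a=0$. By (G2), $H=\Pi_0+\varepsilon G$ and $H^*$ are injective. Up to multiplication by positive functions, the three maps in Appendix A are
$$f\mapsto H(p_af),\qquad f\mapsto H\big(p_a(I+\Pi_0)f\big),\qquad f\mapsto(I+\Pi_0)(p_aH^*f).$$
All three are injective.

We have $\Pr(A=1)=1/2$, and both proxies are uniform given $A=1$. Hence the $e_j$ are the Mercer eigenfunctions and the test functions are orthonormal. For $f\in L_0^2$ we have $\mathbb E[f(W)\mid U]=f(U)/2$, which gives the formula for $K_t$. Thus
$$\Gamma=I_2\oplus\tfrac{\varepsilon^2}4(\langle G\varphi_i,G\varphi_j\rangle)_{i,j\ge3}.$$
So (G3) gives Assumption 2, and (G4) gives Assumption 1(5). The map $\mathcal P_t$ sends $f$ to the constant $\mathbb Ef(W,1)$, and $\Pr(A=1\mid U)\in[2/5,2/3]$. The marginal density of $W$ is $1+\chi/4$. These facts give Assumption 1(2)–(4) and stability.

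Next, $\mathbb E[R\mid U,A]=Ah(U)/2=\mathbb E[Ah(W)\mid U,A]$. Hence $q_1=ah(w)$, the later bridges vanish, and $\mathcal V(\pi)=\frac12\int(1+\chi/2)h=\frac14\langle\chi,h\rangle$.

Only the conditional law of the first reward on $\{A=1\}$ depends on $h$. Let $\mu$ be the law of $(W,Z)$ given $A=1$. It dominates half of Lebesgue measure, so $\varrho=d{\rm Leb}/d\mu\le2$. For bounded $f$,
$$\mathbb E[Rf(W,Z)\mid A=1]=\frac\varepsilon2\iint f(w,z)\,Gh(z)\,dw\,dz.$$
Therefore $m_h:=\mathbb E[R\mid W,Z,A=1]=\frac\varepsilon2\varrho\,Gh$. Also $|m_h|\le\|h\|_\infty\le1/2$. Bounding KL by the chi-squared divergence gives
$${\rm KL}(P_h,P_{h'})\le\tfrac43\int(m_h-m_{h'})^2d\mu\le\|G(h-h')\|_2^2.\qquad\blacksquare$$

**Remark B.1.** If $T\ge2$, one may move the reward to step $T$ and let $\mathcal H^{(1)}$ consist of constants. The value and the divergence are unchanged. The initial ill-posedness $\bar\tau_1$ and all transition ill-posedness constants of MQZ then equal $1$, and their policy ratio equals $2$. So the lower bound for the value cannot be absorbed into the other factors of their Corollary 6.4.

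Below we use Theorem I of Rudin (1959). There are signs $\varsigma_0,\varsigma_1,\dots$ such that
$$\sup_x\Big|\sum_{j<N}\varsigma_je^{\mathrm ijx}\Big|\le5\sqrt N\qquad\text{for every }N.\tag{6}$$

### B.2 The mild case

**Lemma B.2.** Let $\nu_m=m^{-2b}$ and $\gamma\le\bar\gamma$.

(i) There is an admissible $G$ such that, for every small $\delta$, some $\chi,h$ satisfying (5) have $\|Gh\|_2\le\delta$ and $\langle\chi,h\rangle\gtrsim\delta^\theta$.

(ii) If $b>1$, there is an admissible $G$ with the following property. For each $p\ge1$, a linear map $c\mapsto h_c$ from $\mathbb R^{2^{p-1}}$ to $L_0^2$ satisfies
$$\|h_c\|_{H^\alpha}\lesssim|c|,\qquad\|h_c\|_2\gtrsim2^{-\alpha p}|c|,\qquad\|Gh_c\|_2\le2^{-(\alpha+b+\kappa/2)p}|c|.$$

*Proof.* **Step 1: construction.** *Level* $p\ge0$ consists of the frequencies $2^p\le f<2^{p+1}$. For $p\ge1$ it has $N_p=2^{p-1}$ odd and $N_p$ even frequencies. Choose a number $g$ and, for each $p\ge1$, an orthonormal set $\mathcal U_p$.

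- For (i), let $g=\min\{b,b_*\}$. Let $\mathcal U_p$ contain the single function $\sqrt{2/N_p}\sum_{j<N_p}\varsigma_j\cos2\pi(2^p+2j+1)x$.
- For (ii), let $g=1/2$. Let $\mathcal U_p$ contain the functions $\sqrt2\cos2\pi fx$ for all odd $f$ in level $p$.

In both cases $0<g<\alpha$ and $g\le b$. Put $\ell_p=\lceil p\alpha/(\alpha-g)\rceil$, so that $\ell_p>p$ and
$$\sum_{\ell\le\ell_p}2^{2(\alpha-g)\ell}\lesssim2^{2\alpha p}.\tag{7}$$

For $0\le r<N_\ell$, the functions
$$\sqrt{2/N_\ell}\sum_{j<N_\ell}\varsigma_j\cos2\pi\{(2^\ell+2j)x-jr/N_\ell\}$$
are orthonormal and use only the even frequencies of level $\ell$. They are uniformly bounded by (6), and their coefficients in the basis $(\varphi_j)$ are at most $N_\ell^{-1/2}$ in absolute value. Since $\sum_{1\le p<\ell}|\mathcal U_p|<N_\ell$, we can assign a different one, $\xi_{\ell,u}$, to each $u\in\bigcup_{1\le p<\ell}\mathcal U_p$.

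In sums over $u$ below, $p$ denotes the level of $u$. Define
$$\tau_p=2^{-b(\ell_p-p)},\qquad y_u=\sum_{\ell=p+1}^{\ell_p}2^{-b(\ell-p)}\xi_{\ell,u},\qquad Bx=x+\sum_u\langle x,u\rangle\{(\tau_p-1)u+y_u\}.$$
The vectors in braces are mutually orthogonal and uniformly bounded in sup norm. Hence $B$ is bounded. Let $D$ multiply frequency $f\ge0$ by
$$d_f=(1+f)^{-b}+\mathbf 1\{f\text{ even}\}(1+f)^{g-b}.$$
Set $G=BD$ on $L_0^2$.

**Step 2: (G1) and (G2).** For $s>0$, $(1+|f|)^{-s}=\mathbb Ee^{-V|f|}$ with $V\sim{\rm Gamma}(s,1)$. These are the Fourier coefficients of a mixture of Poisson kernels. For $s=0$ they are those of a point mass. The multiplier $\mathbf 1\{f\text{ even}\}$ corresponds to the uniform law on $\{0,1/2\}$. So $D$ is convolution with a nonnegative measure of mass $2$.

We have $\|Du\|_\infty\lesssim2^{-bp}$. This is immediate in case (ii), and follows from (6) by summation by parts in case (i). Thus $(B-I)D$ has an integral kernel bounded by a constant times $\sum_p|\mathcal U_p|2^{-bp}$. This sum is finite, using $b>1$ in case (ii). Therefore
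$$\Pi_0+\varepsilon G=(1-2\varepsilon)\Pi_0+\varepsilon(B-I)D+\varepsilon D$$
is given by a nonnegative measure on $\mathbb T^2$ when $\varepsilon$ is small. Both this operator and its adjoint fix constants, which proves (G1).

The operator $B$ fixes all even frequencies. The odd part of $Bx$ is the odd part of $x$ with each $u$-coordinate multiplied by $\tau_p>0$. So $B$ is injective. Moreover
$$B(u-y_u)=\tau_pu,\tag{8}$$
so $B$ maps the mean-zero trigonometric polynomials onto themselves. The operator $D$ has both properties too, and (G2) follows.

**Step 3: the eigenvalue bound in (G3).** Let $h\in L_0^2$ use only levels at most $\bar p$. Put $x=Dh$, $x_u=\langle x,u\rangle$ and $E=\sum_u2^{2bp}x_u^2$. Only levels $p\le\bar p$ contribute to $E$.

If $\ell_p\le\bar p$, consider the coefficient of $Bx$ on $u$, which is $2^{-b(\ell_p-p)}x_u$. If $\ell_p>\bar p$, consider its coefficient on $\xi_{\bar p+1,u}$, which is $2^{-b(\bar p+1-p)}x_u$. Bessel's inequality gives
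$$E\le2^{2b(\bar p+1)}\|Bx\|_2^2.$$
On level $\ell$, the operator $D^{-1}$ has norm $\lesssim2^{b\ell}$ on odd frequencies and $\lesssim2^{(b-g)\ell}$ on even ones. Working level by level,
$$\|D^{-1}(B-I)x\|_2^2\lesssim E+\sum_\ell2^{2(b-g)\ell}\sum_u2^{-2b(\ell-p)}x_u^2\lesssim E,$$
because $g>0$. Let $\Pi$ be the projection onto levels at most $\bar p$. Then $h=D^{-1}\Pi Bx-\Pi D^{-1}(B-I)x$. Hence $\|h\|_2\lesssim2^{b\bar p}\|Gh\|_2$. Since $\varphi_m$ lies in a level $\bar p$ with $2^{\bar p}\asymp m$, this is the required bound.

**Step 4: the cross terms in (G3).** Let $\varphi\ne\varphi'$ be basis functions. By the orthogonality relations of Step 1, $\langle G\varphi,G\varphi'\rangle$ can be nonzero in only two situations.

In the first, both frequencies are odd and lie in the same level $p$. Cauchy–Schwarz then gives a bound of order $2^{-2bp}$.

In the second, $\varphi$ has odd frequency in level $p$ and $\varphi'$ has even frequency in a level $\ell\in(p,\ell_p]$. At most one $u$ has $\langle\varphi,u\rangle\ne0$, so
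$$|\langle G\varphi,G\varphi'\rangle|\lesssim2^{-bp}\,2^{(g-b)\ell}\,|\langle\varphi,u\rangle|\,2^{-b(\ell-p)}\,2^{-\ell/2}=2^{-2b\ell}\cdot2^{(g-1/2)\ell}|\langle\varphi,u\rangle|.$$
In case (ii), the factor after $2^{-2b\ell}$ is at most $1$. In case (i), $|\langle\varphi,u\rangle|\lesssim2^{-p/2}$, and $g\le b_*$ is equivalent to $(2g-1)\alpha/(\alpha-g)\le1$. So that factor is again bounded. This completes (G3).

**Step 5: (G4).** Put $s=\alpha+b-g$, so that $s\ge\gamma$. Clearly $\|Dh\|_{H^s}\lesssim\|h\|_{H^\alpha}$. With $x=Dh$, (7) gives
$$\|(B-I)x\|_{H^s}^2\lesssim\sum_ux_u^2\sum_{\ell=p}^{\ell_p}2^{2s\ell-2b(\ell-p)}\lesssim\sum_u2^{2(\alpha+b)p}x_u^2\lesssim\|h\|_{H^\alpha}^2.$$
The last step holds because each $u$ has only odd frequencies.

**Step 6: the hidden functions.** For $c\in\mathbb R^{\mathcal U_p}$, put
$$h_c=2^{-(\alpha+b)p}D^{-1}\sum_{u\in\mathcal U_p}c_u(u-y_u).$$
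By (7),
$$\|h_c\|_{H^\alpha}^2\lesssim|c|^2\Big(1+2^{-2\alpha p}\sum_{\ell\le\ell_p}2^{2(\alpha-g)\ell}\Big)\lesssim|c|^2.$$
The odd part of $h_c$ gives $\langle h_c,\sum_uc_uu\rangle\gtrsim2^{-\alpha p}|c|^2$, and hence $\|h_c\|_2\gtrsim2^{-\alpha p}|c|$. By (8),
$$\|Gh_c\|_2=2^{-\alpha p-b\ell_p}|c|\le2^{-p\{\alpha+b\alpha/(\alpha-g)\}}|c|.$$
In case (ii), the quantity in braces equals $\alpha+b+\kappa/2$, which proves (ii). In case (i), it equals $\alpha/\theta$. Take the least $p$ with $2^{-p\alpha/\theta}\le\delta$. Let $h$ and $\chi$ be small constant multiples of $h_1$ and of the element of $\mathcal U_p$. This proves (i). $\blacksquare$

**Remark B.2.** For $b\ge2$, the multipliers $d_f$ are summable, so $(W,Z)$ has a continuous positive density given $A=1$. For every $b>1/2$, the lower bounds also survive the Hilbert–Schmidt requirement in Assumption 7(a) of MQZ. To see this, multiply the second term of $d_f$ by $e^{-f/N}$ and keep only the sets $\mathcal U_p$ with $2^{\ell_p}\le N$. Then $(d_f)$ is square summable. The lower bound $d_f\gtrsim f^{g-b}$ was used only at even frequencies of levels at most $\ell_p$. All estimates therefore hold uniformly in $N$, and we may take $N$ large in terms of $n$.

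### B.3 The severe case

**Lemma B.3.** Let $\nu_m=e^{-m^b}$. For every small $\delta$, there are an admissible $G$ and functions $\chi,h$ satisfying (5), with $\|Gh\|_2\le\delta$ and $\langle\chi,h\rangle\gtrsim(\log1/\delta)^{-\eta}$.

*Proof.* Let $M=\lceil(3\log1/\delta)^{1/b}\rceil$, so that $M\nu_M\le\delta^2$ for small $\delta$. If $b\ge1$, take $G\varphi_j=\sqrt{\nu_j}\varphi_j$. Let $h$ and $\chi$ be small multiples of $M^{-\alpha}\varphi_M$ and $\varphi_M$. All requirements are then immediate.

Now let $b<1$. Choose an even $k\asymp M^{(2\alpha-1+2b)/(2\alpha+1)}$ with $4\le k<M$. Put
$$\beta_j=1\quad(3\le j\le k),\qquad\beta_j=j^{b-1}\quad(k<j\le M),\qquad\sigma_l=\sum_{j=3}^l\beta_j.$$
Use coordinates in the basis $\tilde\varphi_j=\varsigma_{f-1}\varphi_j$, where $f$ is the frequency of $\varphi_j$. With $\bar x_l=\sigma_l^{-1}\sum_{j=3}^lx_j$, define
$$(Gx)_l=\begin{cases}\sqrt{\nu_M\sigma_M}\;\bar x_M,&l=3,\\ \sqrt{\nu_l\sigma_{l-1}/\beta_l}\;(x_l-\beta_l\bar x_{l-1}),&3<l\le M,\\ \sqrt{\nu_l}\;x_l,&l>M.\end{cases}$$
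Row $3$ has $\ell^1$ norm at most $M\sqrt{\nu_M}$, and row $l>3$ has $\ell^1$ norm at most $l^2\sqrt{\nu_l}$. Hence $G$ has a bounded kernel and maps $L^2$ boundedly into $H^\gamma$, uniformly in $M$. This gives (G1) and (G4).

For $3\le i<j\le M$, direct computation gives
$$\langle G\tilde\varphi_i,G\tilde\varphi_j\rangle=\zeta_j-\nu_j,\qquad\zeta_j:=\frac{\nu_M}{\sigma_M}+\sum_{j<l\le M}\frac{\nu_l\beta_l}{\sigma_{l-1}}.$$
For $j>M$, the cross terms vanish. We have $\nu_{l-1}-\nu_l\asymp l^{b-1}\nu_l$ and $\beta_l/\sigma_{l-1}\lesssim l^{b-1}\le\beta_l$. Hence
$$\frac{\nu_{l-1}}{\sigma_{l-1}}-\frac{\nu_l}{\sigma_l}\lesssim\frac{\nu_l\beta_l}{\sigma_{l-1}}\lesssim\nu_{l-1}-\nu_l.$$
Summing gives $\nu_j/\sigma_j\lesssim\zeta_j\lesssim\nu_j$. This proves the cross-term bound in (G3).

Let $x$ be supported on indices at most $m\le M$. Row $3$ and the rows after $m$ contribute $\zeta_m\sigma_m^2\bar x_m^2$ to $\|Gx\|_2^2$. So $\bar x_m^2\lesssim\|Gx\|_2^2/(\nu_m\sigma_m)$.

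The sequence $\sigma_l/(l-2)$ is nonincreasing, and $(l-2)\nu_l$ is eventually decreasing. Hence $\nu_l\sigma_l\gtrsim\nu_m\sigma_m$ for $3\le l\le m$. Also $\bar x_l-\bar x_{l-1}=(x_l-\beta_l\bar x_{l-1})/\sigma_l$. By Cauchy–Schwarz,
$$\Big(\sum_{l=4}^m|\bar x_l-\bar x_{l-1}|\Big)^2\le\|Gx\|_2^2\sum_{l=4}^m\frac1{\nu_l\sigma_l}\Big(\frac1{\sigma_{l-1}}-\frac1{\sigma_l}\Big)\lesssim\frac{\|Gx\|_2^2}{\nu_m\sigma_m}.$$
Thus $\max_{l\le m}\bar x_l^2\lesssim\|Gx\|_2^2/(\nu_m\sigma_m)$. Now $x_3=\bar x_3$ and $|x_l|\le\beta_l|\bar x_{l-1}|+|(Gx)_l|/\sqrt{\nu_l}$. Since $\sum_{l\le m}\beta_l^2\le\sigma_m$, we obtain $\|x\|_2^2\lesssim\|Gx\|_2^2/\nu_m$. The operator is diagonal beyond $M$, so (G3) holds for all $m$. Its finite block is invertible, which gives (G2).

Finally, let $h$ and $\chi$ be small multiples of
$$k^{-\alpha-1/2}\sum_{j=3}^M\beta_j\tilde\varphi_j\qquad\text{and}\qquad k^{-1/2}\sum_{j=3}^k\tilde\varphi_j.$$
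Then $\|h\|_{H^\alpha}^2\lesssim1+k^{-2\alpha-1}M^{2\alpha+2b-1}\lesssim1$, and $\chi$ is bounded by (6). So (5) holds. Only row $3$ of $Gh$ is nonzero, and $\|Gh\|_2^2\le M\nu_M\le\delta^2$. Lastly, $\langle\chi,h\rangle\asymp k^{-\alpha}\asymp(\log1/\delta)^{-\eta}$. $\blacksquare$

## C Technical Proofs

### C.1 Proof of Theorem 6.1

For the lower bounds, apply Lemma B.1 to the operators of Lemmas B.2(i) and B.3, with $\gamma=\alpha$. The function $ah(w)$ has RKHS norm at most $1$ and projected norm at most $\delta$. Its $L^2$ norm is $\gtrsim\langle\chi,h\rangle$.

For the upper bounds, let $\|h\|_{\mathcal H}\le1$ and $\|Kh\|_2\le\delta$. Write $h=\sum_jh_je_j$, so that $\sum_jj^{2\alpha}h_j^2\le1$. Put $\epsilon=\|h\|_2$, which we may assume is positive.

*Mild case.* Lemma D.1 with $r=1$ gives $\epsilon^2\lesssim k^{-2\alpha}+k^{2b+2\kappa}\delta^2$. Optimizing over $k$ gives $\epsilon\lesssim\delta^{\alpha/(\alpha+b+\kappa)}$.

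Since $K$ is a contraction, we also have $\|K\sum_{j\le m}h_je_j\|_2\le\delta+m^{-\alpha}$. Hence $\epsilon\lesssim m^b(\delta+m^{-\alpha})$. Taking $m\asymp\delta^{-1/\alpha}$ gives $\epsilon\lesssim\delta^{1-b/\alpha}$. This proves (a). By homogeneity,
$$\|h\|_2\lesssim\|Kh\|_2^\theta\,\|h\|_{\mathcal H}^{1-\theta}\qquad\text{for all }h\in\mathcal H.\tag{9}$$

*Severe case.* Splitting the sum at $\epsilon^{-1/\alpha}$ and applying Cauchy–Schwarz gives $\sum_j|h_j|\lesssim\epsilon^{1-1/(2\alpha)}$. Assumption 2 with $m=j-1$ gives $|\Gamma_{ij}|\le C_0\nu_{j-1}$ for $i<j$. So inequality (13) of Appendix D yields
$$\epsilon^2\lesssim m^{-2\alpha}+\frac{\delta^2}{\nu_m}+\epsilon^{1-1/(2\alpha)}\sum_{j>m}|h_j|\frac{\nu_{j-1}}{\nu_m}.$$
Average this over $M\le m<2M$, where $M=\lfloor\frac12(\log1/\delta)^{1/b}\rfloor$. In this range, $\delta^2/\nu_m\le\delta$ and $\log(\nu_m/\nu_{m+1})\gtrsim M^{b-1}$. For each $j$, a geometric sum therefore gives
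$$\sum_{M\le m<\min\{j,2M\}}\nu_{j-1}/\nu_m\lesssim1+M^{1-b}.$$
Since $\sum_{j>M}|h_j|\lesssim M^{1/2-\alpha}$, we obtain
$$\epsilon^2\lesssim M^{-2\alpha}+\delta+\epsilon^{1-1/(2\alpha)}M^{1/2-\alpha-\min\{b,1\}}.$$
Solving for $\epsilon$, and using $b\eta\le\alpha$, gives $\epsilon\lesssim M^{-b\eta}$. $\blacksquare$

### C.2 Proof of Theorem 6.2

Use Lemma B.2(i) or Lemma B.3 with $\delta=1/(2\sqrt n)$. The models $P_h$ and $P_{-h}$ have the same design, and their $n$-sample divergence is at most $1$. Their values differ by $\frac12\langle\chi,h\rangle$, and their bridges differ by at least this much in $L^2$. Le Cam's two-point bound shows that both risks are $\gtrsim\langle\chi,h\rangle$. This is $\gtrsim n^{-\theta/2}$ in the mild case and $\gtrsim(\log n)^{-\eta}$ in the severe case.

For $b>1$, also use Lemma B.2(ii), with $\chi=0$. Let $p$ be least with $2^{p(2\alpha+2b+\kappa+1)}\ge n$, and put $N=2^{p-1}$. The Varshamov–Gilbert lemma gives more than $2^{N/8}$ vectors $c\in\{-1,1\}^N$ at pairwise Hamming distance at least $N/8$.

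For a small constant $c_0$, the corresponding functions $c_0N^{-1/2}h_c$ satisfy (5). They are separated by $\gtrsim c_02^{-\alpha p}$. Their $n$-sample divergences are at most
$$4c_0^2\,n\,2^{-p(2\alpha+2b+\kappa)}\le8c_0^2N,$$
which is below $\frac1{16}\log2^{N/8}$ when $c_0$ is small. Fano's inequality (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5) gives
$$\mathfrak R_n^{\rm br}\gtrsim n^{-\alpha/(2\alpha+2b+\kappa+1)}.$$
The larger of this bound and $n^{-\theta/2}$ is $n^{-\alpha/\Lambda}$. $\blacksquare$

### C.3 Proof of Theorem 6.3

For $h\in\mathbb H$, put $\bar h_t=h_t-\mathcal P_th_{t+1}$, with $\bar h_T=h_T$, and let $\mathcal Bh=(K_t\bar h_t)_t$. Telescoping gives $h_1=\sum_t\mathcal P_1\cdots\mathcal P_{t-1}\bar h_t$. By Assumption 1(3)–(4), either target can therefore be written as
$$\Phi h=\sum_t\Phi_t\bar h_t,\qquad\|\Phi_tf\|\lesssim\|f\|_2.\tag{10}$$
The vector $\Psi_Jh$ lists the inner products of $\mathcal Bh$ with the test functions. Let $U_J$ map such a list to the corresponding orthogonal projection. Assumption 1(2) and 1(5) give
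$$\|U_J\|\lesssim1,\qquad\|\mathcal B-U_J\Psi_J\|\lesssim J^{-\gamma}.\tag{11}$$

The contribution of one trajectory to $\hat\Psi_J$ is a sum of $T$ rank-one maps. Each is a vector of test functions times a functional of bounded norm on $\mathbb H$. The Gram matrices are bounded, so every nonrandom $L$ satisfies
$$\mathbb E\|L(\hat\Psi_J-\Psi_J)\|_{HS}^2+\mathbb E\|L(\hat y_J-y_J)\|^2\lesssim\|L\|_{HS}^2/n.\tag{12}$$
Likewise, $\mathbb E\|\hat\Phi-\Phi\|^2\lesssim1/n$.

**Step 1: the pilot.** Put $\Delta=\tilde q-q$, so that $\|\Delta\|_{\mathbb H}\lesssim1$. Since $q$ is feasible in the first step of the algorithm,
$$|\Psi_{J_0}\Delta|\le2|\hat\Psi^{(1)}_{J_0}q-\hat y^{(1)}_{J_0}|+|(\hat\Psi^{(1)}_{J_0}-\Psi_{J_0})\Delta|.$$
By (11), and (12) with $L=I$,
$$\mathbb E\|\mathcal B\Delta\|_2^2\lesssim J_0/n+J_0^{-2\gamma}\lesssim n^{-2\gamma/(2\gamma+1)}.$$
In the mild case, (9), (10) and Jensen's inequality prove (a). In the severe case, Markov's inequality gives $\|\mathcal B\Delta\|_2\le n^{-\gamma/(4\gamma+2)}$ outside an event of polynomially small probability. The error is bounded on that event. So Theorem 6.1(b) and (10) prove (a).

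From now on, consider the mild case. By (9), $\|\bar\Delta_t\|_2\lesssim\|\mathcal B\Delta\|_2^\theta$. For a stable model, the same bound follows for $\Delta_t$. For any model, overlap gives
$$\|K_t\Delta_t\|_2\lesssim\|\mathcal B\Delta\|_2+\|\Delta_{t+1}\|_2.$$
Backward induction with (9) then gives $\|\Delta_t\|_2\lesssim\|\mathcal B\Delta\|_2^{\theta^T}$. Under (4), it follows that
$$J\sum_t\mathbb E\|\Delta_t\|_2^2\lesssim n^{1/(2\gamma)-2\gamma\theta_0/(2\gamma+1)}\le1.$$

**Step 2: the optimized objective.** Let $\rho_n$ be the rate claimed in (b) for the target in question. Note that $\rho_n\gtrsim n^{-1/2}$. Apply Lemma D.2 to each $\Phi_t$ in (10). This gives a nonrandom $L^\circ$ with
$$\|\Phi-L^\circ\mathcal B\|\lesssim\rho_n,\qquad\|L^\circ\|_{HS}\lesssim\sqrt n\rho_n.$$
Put $L'=L^\circ U_J$. Since $J^{-\gamma}\le n^{-1/2}$, (11) gives $\|\Phi-L'\Psi_J\|\lesssim\rho_n$ and $\|L'\|_{HS}\lesssim\sqrt n\rho_n$.

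Let $\hat\rho^2$ be the minimum in the second step of the algorithm. Evaluating the objective at $L'$ and using (12) gives $\mathbb E\hat\rho^2\lesssim\rho_n^2$.

**Step 3: the final error.** The output minus $\Phi q$ equals
$$(\hat\Phi-\Phi)q+(\hat\Phi-\hat L\hat\Psi_J^{(2)})\Delta+\hat L(\hat\Psi_J^{(2)}-\Psi_J)\Delta+\hat L\{(\hat y_J^{(3)}-y_J)-(\hat\Psi_J^{(3)}-\Psi_J)\tilde q\}.$$
The first term has expected norm $\lesssim n^{-1/2}$. The second has norm $\lesssim\hat\rho$. The fourth has expected norm $\lesssim\rho_n$, by (12) conditionally on the first two folds.

The third term is absent when the design is known. Otherwise, $\Delta$ is independent of fold 2. Overlap and the boundedness of the test functions give
$$\mathbb E|(\hat\Psi_J^{(2)}-\Psi_J)\Delta|^2\lesssim\frac Jn\sum_t\mathbb E\|\Delta_t\|_2^2\lesssim\frac1n.$$
Since $\|\hat L\|\le\sqrt n\hat\rho$, Cauchy–Schwarz bounds the expected norm of the third term by a constant times $\rho_n$. $\blacksquare$

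## D Auxiliary Lemmas

This section concerns one step, under Assumptions 1(1) and 2. For $h^1,\dots,h^r\in\mathcal H$, put $P_{ij}=\sum_l\langle h^l,e_i\rangle\langle h^l,e_j\rangle$. Split each $h^l$ at index $m$, expand $\|Kh^l\|_2^2$, and discard the nonnegative tail–tail term. This gives
$$\sum_{i\le m}P_{ii}\le\frac{C_0}{\nu_m}\Big(\sum_l\|Kh^l\|_2^2+2\sum_{i\le m<j}|\Gamma_{ij}||P_{ij}|\Big).\tag{13}$$
For $r=1$, this is also the starting point of Lemma C.1 of MQZ. The next lemma uses it to bound the number of directions that can be badly determined at once.

**Lemma D.1.** In the mild case, there is a constant $C_1$ with the following property. For every integer $r\ge1$ and real $k\ge1$, some orthogonal projection $\Pi$ of $L^2$, of rank less than $r$, satisfies
$$\|h-\Pi h\|_2^2\le Q(h):=k^{-2\alpha}\|h\|_{\mathcal H}^2+C_1(k^{2\alpha+1}/r)^\kappa\|Kh\|_2^2\qquad\text{for all }h\in\mathcal H.$$

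*Proof.* The inclusion of $(\mathcal H,Q^{1/2})$ into $L^2$ is compact. If its $r$-th singular value is at most $1$, project onto its first $r-1$ left singular vectors.

Otherwise, $Q(h)\le\|h\|_2^2$ on some $r$-dimensional subspace. We derive a contradiction. Form $P$ from an $L^2$-orthonormal basis $h^1,\dots,h^r$ of this subspace. Put
$$w_j^2=1+(j/k)^{2\alpha},\qquad\Sigma_m=\sum_{j>m}w_j^{-2}.$$
Then $\Sigma_0\lesssim k$, and $\Sigma_m\lesssim k^{2\alpha}m^{1-2\alpha}$ for $m\ge1$.

On the subspace, $\sum_jw_j^2\langle h,e_j\rangle^2\le2\|h\|_2^2$. So the matrix $(w_iP_{ij}w_j)$ has rank $r$ and operator norm at most $2$. Its diagonal entries are at most $2$, and its Hilbert–Schmidt norm is at most $2\sqrt r$. Therefore
$$r\le2\Sigma_0,\qquad\sum_{j>m}P_{jj}\le2\Sigma_m,\qquad\sum_{i\le m<j}|P_{ij}|\le2\sqrt{r\Sigma_0\Sigma_m}.$$

The first inequality shows that $k^{2\alpha+1}/r\gtrsim1$. Let $c_1=1/(16C_0^2)$. We can choose an integer $m\asymp(k^{2\alpha+1}/r)^{1/(2\alpha-1)}$ with $\Sigma_0\Sigma_m\le c_1^2r$. The implied constants do not depend on $C_1$. Then
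$$\sum_{j>m}P_{jj}\le4c_1^2\le r/4,\qquad\nu_m^{-1}\lesssim(k^{2\alpha+1}/r)^\kappa.$$
The cross terms contribute at most $4C_0^2c_1r=r/4$ to (13). Since $Q(h^l)\le1$, the remaining term is at most $Cr/C_1$, where $C$ does not depend on $C_1$. So (13) gives $3r/4\le Cr/C_1+r/4$. This is impossible when $C_1>2C$. $\blacksquare$

**Lemma D.2.** In the mild case, let $F$ be a linear map from $\mathcal H$ to a Hilbert space, with $\|Fh\|\lesssim\|h\|_2$. Then some linear $L$ satisfies
$$\|F-LK\|^2+\|L\|_{HS}^2/n\lesssim n^{-2\alpha/\Lambda},$$
with an extra factor $\log n$ if $\kappa=1$. If $F$ is real-valued, the bound can be taken to be $n^{-\theta}$. The operator norm here has domain $\mathcal H$.

*Proof.* We use a standard factorization. Suppose that a linear map $F'$ takes values in a $d$-dimensional Hilbert space and satisfies
$$\|F'h\|^2\le a^2\|h\|_{\mathcal H}^2+s^2\|Kh\|_2^2.$$
Then $(ah,sKh)\mapsto F'h$ is a contraction on a subspace of $\mathcal H\oplus L^2$. Extend it to a contraction on the whole space. Its restriction to the second summand, multiplied by $s$, is a map $L$ into the same $d$-dimensional space with
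$$\|F'-LK\|\le a,\qquad\|L\|_{HS}^2\le ds^2.\tag{14}$$

If $F$ is real-valued, (9) gives $|Fh|^2\lesssim n^{-\theta}(\|h\|_{\mathcal H}^2+n\|Kh\|_2^2)$. Now apply (14) with $d=1$.

In general, $F$ extends to a bounded map on $L^2$. It therefore suffices to treat the inclusion $I:\mathcal H\to L^2$. Put $k_*=n^{1/\Lambda}$ and $i_*=\lfloor\log_2k_*\rfloor$. For $0\le i\le i_*$, define $k_i$ and $s_i$ by
$$k_i^{2\alpha+2b+2\kappa}=n\,2^{i(\kappa-1)},\qquad s_i^2=C_1(k_i^{2\alpha+1}/2^i)^\kappa.$$
Since $(2\alpha+1)\kappa=2b+2\kappa$, we have $2^is_i^2/n=C_1k_i^{-2\alpha}$.

If $\kappa>1$, the $k_i$ increase geometrically from $k_0=k_*$. If $\kappa<1$, they decrease geometrically to $k_{i_*}\ge k_*$. If $\kappa=1$, they all equal $k_*$. Hence $\sum_ik_i^{-2\alpha}\lesssim k_*^{-2\alpha}$, with an extra factor $\log n$ when $\kappa=1$.

Let $\Pi_i$ be the projection of Lemma D.1 for $(r,k)=(2^i,k_i)$. Let $E_i$ be the sum of the ranges of the projections with index at most $i$, so that $E_0=\{0\}$. Put $E_{i_*+1}=E_{i_*}+{\rm span}\{e_j:j\le k_*\}$. Let $F_i$ be the orthogonal projection onto $E_{i+1}\ominus E_i$. It has rank at most $2^{i+1}$, and
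$$\|F_ih\|_2^2\le\|h-\Pi_ih\|_2^2\le k_i^{-2\alpha}\|h\|_{\mathcal H}^2+s_i^2\|Kh\|_2^2.$$
Apply (14) to obtain $L_i$, and put $L=\sum_iL_i$. The spaces $E_{i+1}\ominus E_i$ are mutually orthogonal. The part of $h$ orthogonal to $E_{i_*+1}$ has norm at most $k_*^{-\alpha}\|h\|_{\mathcal H}$. Therefore
$$\|I-LK\|^2+\frac{\|L\|_{HS}^2}n\le k_*^{-2\alpha}+\sum_i\Big(k_i^{-2\alpha}+\frac{2^{i+1}s_i^2}n\Big)\lesssim k_*^{-2\alpha}+\sum_ik_i^{-2\alpha},$$
which is the claimed bound. $\blacksquare$
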